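\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\diam}{\operatorname{diam}}

\title{The Sharp Generalization Error of Transformer-based\\ In-Context Score Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

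\begin{document}
\maketitle

\begin{abstract}
A transformer trained by denoising score matching on many distributions can estimate the score of a new distribution from $n$ context samples. Xu, Shen, Lu, Liao and Lai bounded the generalization error of every empirical risk minimizer for this problem, for data of intrinsic dimension $d$ in $\R^D$. Their bound has a context term $Dn^{-2/(d+6)}$ and a statistical term that decays as $K^{-1/2}$ in the number of training tasks. For the same architecture, loss and estimator, we determine the worst-case error up to constant factors. With $J$ episodes per task, $N_T$ diffusion samples per episode, and a small noise cutoff $s$ with $ns^d\gtrsim1$, it is
\[
\frac1{ns^d}+\frac D{s^2}\min\left\{1,\frac{nD^2\log(nD)}{\min\{K,\,KJN_Ts^2\}}\right\}.
\]
At their cutoff the context term is $n^{-6/(d+6)}$. It does not involve $D$, and no method improves on it. The statistical term, including its logarithm, is attained by an exact empirical minimizer. The upper bound uses only covering numbers of the support. For $d>2$, one attention head per block suffices, each task may have its own unknown support, and a simple safeguard on training attains the optimal context rate for every $K$ while retaining an oracle inequality.
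\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process, and their statistical core is the estimation of a score function \cite{ho,song}. A score network is normally fitted to one distribution. When many related distributions must be sampled, it is attractive to train a single network that reads a few examples of a new distribution and returns its score, with no change of weights.

Xu et al.\ \cite{xu} formulated this as operator learning over a meta-distribution of tasks. They constructed a transformer class containing the Nadaraya--Watson score estimator and studied empirical risk minimization over it. When the smallest noise level is $n^{-1/(d+6)}$, their main theorem bounds the generalization error by a constant times
\begin{equation}\label{eq:old}
D^{5/2}n^{\frac12+\frac4{d+6}}\sqrt{\log(n^2DKJN_T)}
\left(\frac1{\sqrt K}+\frac1{\sqrt{KJ}}+\frac1{\sqrt{KJN_T}}\right)+Dn^{-\frac2{d+6}}.
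\end{equation}
No lower bound accompanies \eqref{eq:old}. It therefore leaves open how much context is needed, how many tasks are needed, and whether the need for many tasks belongs to the problem or to the training rule.

In this work we answer these questions by finding the order of the worst-case error in all of $n$, $D$, $K$, $J$, $N_T$ and the noise cutoff $s$. Our contributions are the following.
\begin{itemize}
\item We prove matching upper and lower bounds for the estimator of \cite{xu} (Theorem~\ref{thm:main}). At the cutoff of \eqref{eq:old}, the context exponent is tripled, the factor $D$ leaves the context term, and the decay $K^{-1/2}$ becomes $K^{-1}$.
\item We weaken the hypotheses. The upper bound needs no manifold, reach or density condition. We also improve both terms of \eqref{eq:old} for the arbitrary noise schedules that it allows (Theorem~\ref{thm:general}).
\item We show that for $d>2$ the unregularized Nadaraya--Watson score is minimax optimal on an unknown compact support, with no logarithmic or ambient factor. A network with one head per block computes it, which removes a factor $n$ from the statistical term. A safeguarded minimizer needs no lower bound on $K$ at all (Theorem~\ref{thm:safe}).
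\end{itemize}

\subsection{Related work}
The closest work is \cite{xu}, whose model and architecture we keep. Its construction builds on the link between attention and kernel regression in \cite{shen}. Adibi et al.\ \cite{adibi} also realize the empirical score by softmax attention. Statistical analyses of in-context learning include \cite{kim} for regression and \cite{cole} for transport maps. Fu et al.\ \cite{fu} show that diffusion transformers trained on independent episodes are minimax optimal in the prompt length when tasks have positive H\"older densities indexed by a finite-dimensional parameter. Here tasks are arbitrary measures on a compact set, and the bounds are also sharp in the three training sample sizes.

For a single distribution, regularized kernel score estimators are studied in \cite{wibisono,zhang,dou}. Wu and Cai \cite{wu} treat unions of subspaces, with logarithmic factors and a factor $D$. The closest result to our context term is that of Luo et al.\ \cite{luo}. They obtain the minimax rate $1/(ns^d)$ without logarithms on a ball of $\R^d$, or of an unknown linear subspace of dimension $d\ge2$. Their estimator mixes the empirical measure with a Gaussian, and their proof uses the relative de Bruijn identity. We use the same identity, and our anchor points play the role of their Gaussian component. Our bounds cover arbitrary compact supports and, for $d>2$, the estimator with no regularization. The proof is a leave-one-out argument of the kind used in \cite{forster,mourtada}. Its first step is related to the mutual information bounds of \cite{poole}.

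Fast rates for squared loss are classical \cite{gyorfi} and were brought to score matching in \cite{oko}. Dependent noise draws for one distribution are analyzed in \cite{kumar}. Our statistical lower bound uses the rare-point distribution of \cite{ehkv} and a table-then-decode construction of the kind that gives superlinear VC dimension \cite{maass,bartlett}. Tight VC bounds for hard-attention transformers appear in \cite{yang}. The present class has ReLU attention, bounded weights and almost all of its parameters in the heads, so it needs its own construction.

\paragraph{Organization.} Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:method} defines the networks and training rules. Section~\ref{sec:thm} states the results and outlines the proofs. Section~\ref{sec:conclusion} discusses their limits. Complete proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

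\subsection{Background on Diffusion Models}
Let $\rho$ be a probability measure on $[-b,b]^D$, where $b\ge1$. A clean sample $\bx\sim\rho$ is perturbed to
\[
\by=\alpha(t)\bx+\sigma(t)\eps,\qquad \eps\sim\mN(0,I_D),\quad t\sim\mathrm U[\delta,1],
\]
with $\bx,\eps,t$ independent. We write $s:=\sigma(\delta)$. Throughout, the schedule is measurable, $0\le\alpha(t)\le1$ and $0<s\le\sigma(t)\le1$. Let $p_{\rho,t}$ be the density of $\by$ given $t$. Its score is
\begin{equation}\label{eq:score}
S_\rho(\by,t)=\frac{\alpha(t)G_\rho(\by,t)-\by}{\sigma(t)^2},\qquad
G_\rho(\by,t)=\frac{\int\bx\,e^{-\|\by-\alpha(t)\bx\|^2/(2\sigma(t)^2)}\,\rd\rho(\bx)}{\int e^{-\|\by-\alpha(t)\bx\|^2/(2\sigma(t)^2)}\,\rd\rho(\bx)}.
\end{equation}
Here $G_\rho(\by,t)=\E[\bx\mid\by,t]$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{In-Context Score Function Learning}
A task $\rho$ is drawn from a meta-distribution $\mu$. It is observed through a prompt $\bx^{(1)},\dots,\bx^{(n)}$ of $n\ge2$ further i.i.d.\ samples, with empirical measure $\hat\rho$. An in-context score operator has the form $T=(\alpha(t)G-\by)/\sigma(t)^2$, where the mean function $G$ depends on the prompt, $\by$ and $t$. Its denoising loss is
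\[
\left\|T+\frac\eps{\sigma(t)}\right\|^2=\omega(t)\|G-\bx\|^2,\qquad \omega(t):=\frac{\alpha(t)^2}{\sigma(t)^4}\le s^{-4}.
\]
Let $\mL_n(T)$ be the expected loss on a fresh task, and let $\mL(T^*)$ be that of the true score $T^*(\rho)=S_\rho$. Orthogonality of conditional expectation gives
\[
\mE(T):=\mL_n(T)-\mL(T^*)=\E_{\rho\sim\mu}\mE_\rho(T),\qquad
\mE_\rho(T):=\E\|T-S_\rho\|^2=\E\bigl[\omega(t)\|G-G_\rho\|^2\bigr].
\]

\section{Methodology}\label{sec:method}
The training set, the network class and the empirical minimizer below are those of \cite{xu}.

\paragraph{Empirical loss.} Draw $\rho_1,\dots,\rho_K$ i.i.d.\ from $\mu$. For each task draw $J$ independent episodes, each consisting of a prompt and a clean query. For each episode draw $N_T$ independent pairs $(t,\eps)$. The resulting training set is $\fS$, and $\mL_\fS(T)$ is the average denoising loss over its $KJN_T$ examples.

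\paragraph{Transformer network class.} A scalar network acts on $\ell=n+1$ tokens in $\R^{2D+6}$, one for each prompt point and a last one for $\by$. Token $i$ is a linear embedding of its data point plus a vector whose only nonzero entries are the last three, $(\mathcal I_i,1)$, where $\mathcal I_i=(\cos\frac{i\pi}{2\ell},\sin\frac{i\pi}{2\ell})$. Each of five blocks maps the token matrix $H$ to $H'+\mathrm{FFN}(H')$, where
\[
H'=H+\sum_{j=1}^mW_{V,j}H\,\varphi\bigl((W_{K,j}H)^\top W_{Q,j}H\bigr).
\]
The activation $\varphi$ is ReLU in blocks 1--4 and softmax over the $n$ prompt tokens in block 5. The FFN is a tokenwise ReLU network with six affine layers and width $2D+6$. A linear decoder reads the last token.

Each attention matrix is a trainable base matrix plus a fixed time template. Let $\mathsf X$ denote rows $1,\dots,D$, let $\mathsf U$ denote rows $D+2,\dots,2D+1$, and let $\Pi$ project onto $\mathsf U$. In block 2, the value template writes $-\alpha(t)\mathsf X$ into $\mathsf U$. In block 4, the query and key templates are $\Pi/(\sqrt2\sigma(t))$ and $-\Pi/(\sqrt2\sigma(t))$. All other templates vanish.

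Fix $R\ge b$ and $C_0\ge32$. The class $\mathcal F_m$ consists of the networks whose outputs lie in $[-R,R]$ and whose trainable coefficients have magnitude at most
\[
\kappa=C_0D^8n^2b^8R^4s^{-8}.
\]
The class $\mT_m$ consists of the operators whose mean function has $D$ separately parameterized coordinates in $\mathcal F_m$. We allow $1\le m\le n$. The class of \cite{xu} is $\mT_n$.

\paragraph{Training rules.} An \emph{empirical minimizer} is a measurable choice $\widehat T\in\arg\min_{\mT_m}\mL_\fS$. Such choices exist, because the loss is continuous on a compact parameter set. The \emph{generalization error} is $\E_\fS\mE(\widehat T)$.

We also consider one modification. Given a reference network $T_0\in\mT_m$ and a threshold $\Psi>0$, the \emph{safeguarded minimizer} is
\begin{equation}\label{eq:safe}
\widetilde T=\begin{cases}\widehat T&\text{if }\mL_\fS(\widehat T)<\mL_\fS(T_0)-2\Psi,\\ T_0&\text{otherwise.}\end{cases}
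\end{equation}

\section{Theoretical results}\label{sec:thm}
Section~\ref{sec:rep} gives two representation results, one for the upper bounds and one for the lower bounds. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:outline} reduces them to four estimates.

\subsection{What the Transformers Represent: Kernel Regression and Memorization}\label{sec:rep}
Putting $\hat\rho$ into \eqref{eq:score} gives the Nadaraya--Watson score. We also need a version in which some prompt points are overwritten by fixed points, which we call anchors.

\begin{lemma}[Transformer realization]\label{lem:real}
Let $0\le N<n$ and $\bz_1,\dots,\bz_N\in[-b,b]^D$. Let $\check\rho$ be the empirical measure of $\bz_1,\dots,\bz_N,\bx^{(N+1)},\dots,\bx^{(n)}$. If $m\ge\max\{1,N\}$, some $T\in\mT_m$ equals $S_{\check\rho}$ whenever $\|\by\|_\infty\le\sqrt\kappa$. For every task it satisfies
\[
\mE_\rho(T)\le\E\|S_{\check\rho}-S_\rho\|^2+1/n.
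\]
\end{lemma}
We write $T_{\rm ker}$ for the network with $N=0$. It has one head per block, whereas Lemma~1 of \cite{xu} uses $n$.

With $n$ heads, the class can also store an arbitrary pattern of order $nD^2\log(nD)$ bits and use it to switch between a correct and an incorrect output.

\begin{lemma}[Memorization]\label{lem:mem}
Let $n\ge8$. There is an integer $V\ge4$, with $nD^2\log(nD)/768\le V\le n^2D^4$, that has the following property. Let $\xi$ be either $\alpha(t)$ or a fixed coordinate of $\bx^{(1)}$. For $|\gamma_0|,|\gamma_1|\le\kappa^2/2$, define the address
\[
z=\min\{\max\{\gamma_0+\gamma_1\xi,0\},V-1\},
\]
and call it regular if $z-\lfloor z\rfloor\le1-1/V$. For any bits $\chi_0,\dots,\chi_{V-1}$ and any sign $\iota$, some operator in $\mT_n$ has, at all inputs with regular address, the mean function
\[
G=\begin{cases}\bx^{(1)}&\text{if }\chi_{\lfloor z\rfloor}=0,\\ \iota R\,(1,\dots,1)&\text{if }\chi_{\lfloor z\rfloor}=1.\end{cases}
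\]
\end{lemma}
The proofs are in Appendices~\ref{app:real} and~\ref{app:mem}.

\subsection{Generalization Error Analysis}\label{sec:main}
Let $\mN(\mM,r)$ be the least number of closed balls of radius $r$, centered in $\mM$, that cover $\mM$.

\begin{assumption}[Support]\label{ass:cover}
All tasks are supported on a compact set $\mM\subset[-b,b]^D$. For some $A,d\ge1$, we have $\mN(\mM,r)\le Ar^{-d}$ for $0<r\le1$.
\end{assumption}

\begin{assumption}[Variance-preserving schedule]\label{ass:vp}
We have $\delta\le1/2$, $\alpha(t)=\exp(-\frac12\int_0^t\beta)$ and $\sigma^2=1-\alpha^2$, where $\beta$ is continuous and $0<\beta_0\le\beta\le\beta_1$.
\end{assumption}

The linear schedule adopted in \cite{xu} has this form, with $\beta_0=0.1$ and $\beta_1=20$. The next assumption is used only for lower bounds.

\begin{assumption}[Nondegeneracy]\label{ass:reg}
There are a probability measure $\bar\rho$ on $\mM$ and $a\ge1$ such that $a^{-1}\min\{r,1\}^d\le\bar\rho(B(\bx,r))\le ar^d$ for all $\bx\in\mM$ and $r>0$. Moreover, $\mM$ has a connected subset of diameter greater than $1/a$.
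\end{assumption}

Every compact smooth $d$-dimensional submanifold satisfies the geometric conditions of Assumptions~\ref{ass:cover} and~\ref{ass:reg}, with $\bar\rho$ its normalized volume. Define
\[
K_\delta:=\min\{K,\,KJN_Ts^2\},\qquad
\Phi:=\frac D{s^2}\min\left\{1,\frac{nD^2\log(nD)}{K_\delta}\right\}.
\]

\begin{theorem}[Sharp generalization error]\label{thm:main}
Let Assumptions~\ref{ass:cover} and~\ref{ass:vp} hold, let $ns^d\ge2^{d+1}A$, and let $K,J,N_T\ge1$.
\begin{enumerate}
\item[(i)] For every $\mu$, every empirical minimizer $\widehat T$ over $\mT_n$ satisfies
\[
\E_\fS\bigl[\mL_n(\widehat T)-\mL(T^*)\bigr]\le C_1\Phi+C_2\frac{2^dA}{ns^d}.
\]
Here $C_1$ depends only on $R,C_0,\beta_0$, and $C_2$ only on $\beta_0$.
\item[(ii)] Suppose also that Assumption~\ref{ass:reg} holds and $s\le s_*$. Then there are a meta-distribution $\mu$ and an empirical minimizer $\widehat T$ over $\mT_n$ with
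\[
\E_\fS\bigl[\mL_n(\widehat T)-\mL(T^*)\bigr]\ge c\left(\Phi+\frac1{ns^d}\right).
\]
Here $c,s_*>0$ depend only on $d,a,\beta_0,\beta_1$.
\end{enumerate}
\end{theorem}

We draw three consequences.
\begin{enumerate}
\item \emph{Both terms of \eqref{eq:old} improve.} The cutoff $s=n^{-1/(d+6)}$ meets the hypotheses once $n$ exceeds a constant. For $K_\delta\ge nD^2\log(nD)$, the worst-case error then has order
\[
D^3\log(nD)\left(\frac{n^{1+\frac2{d+6}}}K+\frac{n^{1+\frac4{d+6}}}{KJN_T}\right)+n^{-\frac6{d+6}}.
\]
For every $K$, the bounds $K_\delta\ge Ks^2$ and $\min\{1,u\}\le\sqrt u$ show that $\Phi$ is at most $D^{-1/2}$ times the first term of \eqref{eq:old}.
\item \emph{Within-task sampling saturates at $JN_T\asymp s^{-2}$.} Below this level, the worst-case error depends on the training sizes only through $KJN_T$. Above it, only $K$ matters.
\item \emph{The task budget is determined.} We have $\Phi\le1/(ns^d)$ exactly when $K_\delta\ge n^2D^3s^{d-2}\log(nD)$.
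\end{enumerate}

The theorem of \cite{xu} is stated for any schedule as in Section~\ref{sec:setup}. In that generality we have the following bound, whose context term at their cutoff is $n^{-4/(d+6)}\log n$.

\begin{theorem}[Arbitrary schedules]\label{thm:general}
Let Assumption~\ref{ass:cover} hold and $ns^d\ge2^{d+1}A$. Every empirical minimizer over $\mT_n$ satisfies
\[
\E_\fS\mE(\widehat T)\le C\frac D{s^4}\min\left\{1,\frac{nD^2\log(nD)}K\right\}+C\frac{2^dA\log n}{ns^{d+2}},
\]
where $C$ depends only on $R$ and $C_0$.
\end{theorem}

By Theorem~\ref{thm:main}(ii), any further gain requires a change of class or of training rule. With the absolute constant $C_3$ of Lemma~\ref{lem:stat} below, put
\[
\Omega:=\E\,\omega(t)+\frac1{JN_Ts^4},\qquad \Psi_m:=\frac{C_3R^2mD^3\,\Omega\log\kappa}K.
\]
Under Assumption~\ref{ass:vp}, $(\alpha^2/\sigma^2)'=-\beta\omega$. Hence
\begin{equation}\label{eq:omega}
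\E\,\omega(t)\le\frac2{\beta_0s^2},\qquad \frac\Omega K\le\frac{1+2/\beta_0}{s^2K_\delta}.
\end{equation}

\begin{theorem}[One head, varying supports, and few tasks]\label{thm:safe}
Let Assumption~\ref{ass:vp} hold, and let $d>2$ and $1\le m\le n$. Suppose each task $\rho$ is supported on its own compact set $\mM_\rho\subset[-b,b]^D$, with $\mN(\mM_\rho,r)\le Ar^{-d}$ for $0<r\le\max\{1,\diam\mM_\rho\}$. Let $\widehat T$ be an empirical minimizer over $\mT_m$. Define $\widetilde T$ by \eqref{eq:safe} with $T_0=T_{\rm ker}$ and $\Psi=\Psi_m$. Then, for all $K,J,N_T\ge1$,
\[
\E_\fS\mE(\widehat T)\le\frac{CA}{ns^d}+4\Psi_m,\qquad
\E_\fS\mE(\widetilde T)\le\min\left\{\frac{CA}{ns^d},\ 3\inf_{T\in\mT_m}\mE(T)+8\Psi_m+\frac4n\right\},
\]
where $C$ depends only on $d$ and $\beta_0$.
\end{theorem}

For $m=1$, the statistical term depends on $n$ only through a logarithm. The first bound on $\widetilde T$ is also achieved by not training at all. The point is that one rule satisfies both bounds: it is minimax optimal even for $K=1$, and it competes with the best network for $\mu$ once $K$ is large.

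\subsection{Proof Outline}\label{sec:outline}
Let $\widehat\mE(T)$ be $\mL_\fS(T)$ minus the empirical loss of the true task scores. Define
\[
\Delta:=\sup_{T\in\mT_m}\Bigl\{|\widehat\mE(T)-\mE(T)|-\tfrac12\mE(T)\Bigr\}.
\]
Since $\frac12\mE-\Delta\le\widehat\mE\le\frac32\mE+\Delta$, any $T,T'\in\mT_m$ satisfy
\begin{equation}\label{eq:decomp}
\mE(T')\le\underbrace{3\mE(T)}_{\text{approximation error}}+\underbrace{4\Delta}_{\text{statistical error}}+\ 2\bigl[\mL_\fS(T')-\mL_\fS(T)\bigr].
\end{equation}

\paragraph{Approximation error.} The time-integrated score error is controlled by a relative entropy at the cutoff. We bound that entropy using the exchangeability of the clean query and the prompt (Appendix~\ref{app:approx}).

\begin{proposition}[Approximation error]\label{prop:approx}
Let $\mM\subset[-b,b]^D$ be compact and $N=\mN(\mM,s/2)$. The following bounds hold for every task $\rho$ on $\mM$.
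\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:vp},
\[
\mE_\rho(T_{\rm ker})\le\frac4{\beta_0n}\left(6N+\frac2{s^2}\int_s^{\max\{s,\diam\mM\}}u\,\mN(\mM,u/2)\,\rd u\right)+\frac1n.
\]
\item[(b)] If $n\ge2N$, there is $T_\mM\in\mT_n$, independent of $\rho$, with $\mE_\rho(T_\mM)\le CN\log n/(ns^2)$ for an absolute constant $C$. Under Assumption~\ref{ass:vp}, it also satisfies $\mE_\rho(T_\mM)\le56N/(\beta_0n)+1/n$.
\end{enumerate}
\end{proposition}

\paragraph{Statistical error.} We treat each task as one observation. The weight $\omega(t)$ can be as large as $s^{-4}$, but its average within a task has exponential moments at the scale $\Omega$ (Appendix~\ref{app:stat}).

\begin{lemma}[Statistical error]\label{lem:stat}
There is an absolute constant $C_3$ such that $\E_\fS(\Delta-\Psi_m)_+\le1/n$ for every meta-distribution of tasks on $[-b,b]^D$.
\end{lemma}

\paragraph{Lower bounds.} The context term is unavoidable for every method. The statistical term is attained by a network that fits the training set exactly and fails on the tasks, or at the times, that the training set misses. Both results are proved in Appendix~\ref{app:lower}.

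\begin{proposition}[Finite-context lower bound]\label{prop:minimax}
Under the hypotheses of Theorem~\ref{thm:main}(ii), there is a meta-distribution for which every measurable score operator has $\mE(T)\ge c/(ns^d)$. Its tasks have $\bar\rho$-densities in $[1/2,C]$, where $C$ depends only on $d$ and $a$.
\end{proposition}

\begin{proposition}[Statistical lower bound]\label{prop:erm}
Under the same hypotheses, there are a meta-distribution and an empirical minimizer over $\mT_n$ with $\E_\fS\mE(\widehat T)+1/n\ge c\Phi$. If at least half of the coordinates are constant on $\mM$, each task can be chosen with $\bar\rho$-density bounded above and away from zero.
\end{proposition}

The last statement applies, for example, to a sphere in the first $d+1$ coordinates when $D\ge2d+2$. Thus restoring the quasi-uniformity assumption of \cite{xu} would not permit a better general bound.

\section{Conclusion}\label{sec:conclusion}
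We determined, up to constants, the worst-case generalization error of empirical risk minimization for the in-context score operator of \cite{xu}. Its context term is intrinsic to the problem. Its statistical term comes from the capacity of the network to memorize, and a safeguard on training removes it from the worst-case bound.

The statistical lower bound concerns the least favorable empirical minimizer. This is the relevant notion for a theorem stated for all minimizers, but it does not describe the one selected by gradient descent. We also do not treat cutoffs with $ns^d\ll1$, or the faster rates that structured meta-distributions may allow.

\appendix
\section{Notation Table}
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation}&\textbf{Meaning}\\
\midrule
$n,K,J,N_T$&Context size, tasks, episodes per task, diffusion samples per episode\\
$D,d$&Ambient and intrinsic dimensions\\
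$s,\ \omega(t)$&Noise cutoff $\sigma(\delta)$ and loss weight $\alpha(t)^2/\sigma(t)^4$\\
$S_\rho,G_\rho$&Score and conditional mean of the task $\rho$\\
$\mT_m,R,\kappa$&Class with $m$ heads per block, its output bound and its weight bound\\
$\mE,\widehat\mE$&Population and empirical excess losses\\
$\widehat T,\widetilde T$&Empirical and safeguarded minimizers\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:thm}}

\subsection{Proof of Lemma~\ref{lem:real}: Transformer Realization}\label{app:real}
The following conventions also apply in Appendix~\ref{app:mem}. Call rows $D+1$, $2D+2$ and $2D+3$ by the names $\mathsf O$, $\mathsf A$ and $\mathsf B$. A subscript indicates the token. The embedding writes the data into $\mathsf X$, and the decoder reads $\mathsf O_\ell$.

Unused heads and FFNs have zero trainable coefficients. Such heads output zero: in block 2 their attention scores vanish, and elsewhere their value matrices do. Shallower FFNs are padded with identity maps on their nonnegative activations. The last FFN adds $\ReLU(-\mathsf O-R)-\ReLU(\mathsf O-R)$ to $\mathsf O$. This clips the output to $[-R,R]$ on every input.

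Let $W$ have entries of magnitude at most $\kappa^2$ and satisfy $\Pi W=0$. Take the base key matrix $\kappa(I-\Pi)$ and the base query matrix $W/\kappa$. Then token $\mathbf h_i$ attends to token $\mathbf h_k$ with attention score
\[
\mathbf h_k^\top W\mathbf h_i\quad\text{outside block 4},\qquad
\mathbf h_k^\top W\mathbf h_i-\frac{\langle\mathsf U_k,\mathsf U_i\rangle}{2\sigma(t)^2}\quad\text{in block 4}.
\]
We call $\mathbf h_k^\top W\mathbf h_i$ the \emph{form} of the head. The constant row allows it to contain affine terms. As in the Interaction Lemma of \cite{havrilla,shen}, we select tokens through their positions. Put
\[
g_{ik}=2\ell^2\bigl(1-\langle\mathcal I_i,\mathcal I_k\rangle\bigr).
\]
This vanishes for $i=k$. It is at least $1$ otherwise, because $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$.

\begin{proof}
Fix an output coordinate $h$, and suppose $\|\by\|_\infty\le\sqrt\kappa$.

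\emph{Block 1.} For $j\le N$, head $j$ has form $1-g_{ij}-g_{kj}$, and its value writes $\bz_j-\mathsf X_k$ into $\mathsf X$. Its weight is $1$ when $i=k=j$ and $0$ otherwise. It therefore replaces $\mathsf X_j$ by $\bz_j$.

\emph{Block 2.} One head has form $1-g_{ik}$ and zero base value matrix. The template gives $\mathsf U_i=-\alpha(t)\mathsf X_i$.

\emph{Block 3.} One head has form $1-g_{k\ell}$ and copies $\mathsf X_k$ into $\mathsf U$. Now $\mathsf U_i=\by-\alpha(t)\mathsf X_i$, so $\|\mathsf U_i\|^2\le4D\kappa$ for all $i\le\ell$.

\emph{Block 4.} Let $M=2D\kappa/s^2$, so that $|\langle\mathsf U_k,\mathsf U_i\rangle|/(2\sigma(t)^2)\le M$. One head has form $M-2Mg_{ik}$, and its value writes $1$ into $\mathsf A$. The coefficients of this form are at most $4M\ell^2\le\kappa^2$. Its attention scores are nonpositive off the diagonal and nonnegative on it. Hence $\mathsf A_i=M-\|\mathsf U_i\|^2/(2\sigma(t)^2)$.

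\emph{Block 5.} One softmax head has form $\mathsf A_k$ and copies coordinate $h$ of $\mathsf X_k$ into $\mathsf O$. The factor $e^M$ cancels, so $\mathsf O_\ell$ is coordinate $h$ of $G_{\check\rho}(\by,t)$. Clipping leaves it unchanged.

Finally, $\sqrt\kappa\ge2b$ gives $\mathbb P(\|\by\|_\infty>\sqrt\kappa)\le2De^{-\kappa/8}\le16D/\kappa$. This event contributes at most $4DR^2s^{-4}\cdot16D/\kappa\le1/n$ to $\mE_\rho(T)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mem}: Memorization}\label{app:mem}
\begin{proof}
Put
\[
n'=\lfloor n/2\rfloor,\quad q=1+\lfloor D/4\rfloor,\quad Q=q^2n',\quad L=\lfloor\tfrac12\log_2Q\rfloor,\quad V=QL,\quad\eta=\frac1{VL}.
\]
Then $\max\{4,nD^2/48\}\le Q\le nD^2$ and $\max\{L^3,L2^L\}\le4^L\le Q$. Also $Q^4\ge nD$, so $L\ge\frac14\log_2Q\ge\frac1{16}\log(nD)$. The stated bounds on $V$ follow.

\paragraph{A table lookup.} Suppose all tokens are equal and $\mathsf U=0$. Suppose a linear function of the token has a value $u\in[0,Q)$ with $u-\lfloor u\rfloor\le1-\eta$. Let $\Theta=2RV$, and let $\tau:\{0,\dots,Q-1\}\to[-\Theta,\Theta]$ be any table. We show that one FFN, followed by one ReLU attention layer, can add $\tau(\lfloor u\rfloor)$ to a chosen row. It uses $2(q-1)$ empty rows of $\mathsf X$.

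Write $\lfloor u\rfloor=(k_1q+k_2)n'+k_3$, with $0\le k_1,k_2<q$ and $0\le k_3<n'$. For every integer $j$,
\[
\mathbf 1\{u\ge j\}=\eta^{-1}\bigl[\ReLU(u-j+\eta)-\ReLU(u-j)\bigr].
\]
Two hidden layers thus produce the units $e_i=\mathbf 1\{k_1\ge i\}=\mathbf 1\{u\ge iqn'\}$, $1\le i<q$, whose sum is $k_1$. A third hidden layer applies the same formula to $u-k_1qn'$, so the output layer can form $e_i'=\mathbf 1\{k_2\ge i\}$. The FFN stores $e$ and $e'$ in the empty rows. It needs width $3(q-1)+1$, and its weights are at most $\max\{Q,1/\eta\}\le Q^2\le\kappa$.

Regard $\tau$ as a function of $(k_1,k_2,k_3)$, with value zero at $k_3=-1$. For $0\le j<n'$, put
\[
\tau_j=\tau(k_1,k_2,j)-\tau(k_1,k_2,j-1),\qquad
\lambda_j=\frac{4\Theta}\eta\Bigl(u-(k_1q+k_2)n'-j+\frac\eta2\Bigr).
\]
Then $|\tau_j|\le2\Theta$. Moreover, $\lambda_j\ge2\Theta$ for $j\le k_3$, and $\lambda_j\le-2\Theta$ for $j>k_3$. Therefore
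\begin{equation}\label{eq:lookup}
\sum_{j=0}^{n'-1}\bigl[\ReLU(\lambda_j+\tau_j)-\ReLU(\lambda_j)\bigr]=\sum_{j\le k_3}\tau_j=\tau(\lfloor u\rfloor).
\end{equation}
Each $\lambda_j$ is affine in the token. With $e_0=e_0'=1$, each $\tau_j$ is a linear combination of the products $e_ie'_{i'}$. The coefficients are its mixed differences in $(k_1,k_2)$, so they are at most $8\Theta$. Thus every ReLU argument in \eqref{eq:lookup} is a form with coefficients at most $12\Theta Q/\eta=24RV^3\le24RQ^4\le\kappa^2$. Since the $\ell$ tokens are equal, $2n'\le n$ heads with constant values $\pm1/\ell$ compute \eqref{eq:lookup}.

\paragraph{Computing the address.} Fix an output coordinate $h$. In block 1, a head with form $1-g_{k1}$ copies $x_h^{(1)}$ into $\mathsf O$ at every token. If $\xi$ is a coordinate of $\bx^{(1)}$, it also copies $\xi$ into $\mathsf B$. The first FFN uses at most $2D+4$ units to erase $\mathsf X$ and the positional rows, and it writes $1$ into row 1. All tokens are now equal.

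In block 2, a head with constant form $1/\ell$ and zero base value matrix writes $-\alpha(t)$ into row $D+2$. So $\xi$ is available in either case. The first hidden layer of the second FFN provides
\[
z=\kappa\,\ReLU\Bigl(\frac{\gamma_0+\gamma_1\xi}\kappa\Bigr)-\kappa\,\ReLU\Bigl(\frac{\gamma_0+\gamma_1\xi-V+1}\kappa\Bigr).
\]
Its next three hidden layers carry out the FFN part of a lookup at $u=z/L$. For a regular address, $u-\lfloor u\rfloor\le1-\eta$. This FFN also writes $z$ into $\mathsf A$ and erases the previous contents of rows $1$ and $D+2$, at the cost of one more unit per layer. From now on $\mathsf U=0$.

\paragraph{Reading the bit.} For $0\le k<Q$, let $c_k=\sum_{j<L}2^j\chi_{kL+j}$. The attention layer of block 3 completes the first lookup, using the table $\tau(k)=L(c_k-k)$ and the target row $\mathsf A$. If $z=kL+v$ with $0\le v<L$, this gives $\mathsf A=Lc_k+v$. This number is smaller than $L2^L\le Q$ and has the same fractional part as $z$.

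The third FFN and the attention layer of block 4 perform a second lookup, at $u=\mathsf A$ and with target row $\mathsf O$. Its table sends $Lc+j$, for $0\le j<L$, to $2\iota R$ times the $j$th binary digit of $c$. The two lookups use $4(q-1)\le D$ rows of $\mathsf X$. We obtain $\mathsf O=x_h^{(1)}+2\iota R\chi_{\lfloor z\rfloor}$. Since $|x_h^{(1)}|\le R$, the final clipping gives the stated output.
\end{proof}

\subsection{Statistical Error}\label{app:stat}
\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Both excess losses are sums over output coordinates. Fix a coordinate $h$, and let $g$ be coordinate $h$ of $G_\rho(\by,t)$. For $f\in\mathcal F_m$, put
\[
\psi_f=\omega(t)\bigl[(f-x_h)^2-(g-x_h)^2\bigr],\qquad
\mE_h(f)=\E\psi_f=\E\bigl[\omega(t)(f-g)^2\bigr].
\]
Let $\widehat\mE_h(f)$ be the training average of $\psi_f$. Note that $|\psi_f|\le4R\,\omega(t)|f-g|\le8R^2\omega(t)$.

\paragraph{One task.} Let $Z$, $W$ and $U$ be the averages of $\psi_f$, $\omega(t)$ and $\omega(t)(f-g)^2$ over the $JN_T$ examples of one random task. Then $|Z|\le8R^2W$, and Cauchy--Schwarz gives $Z^2\le16R^2UW$. We use $e^u\le1+u+\frac12u^2e^{|u|}$ and $u\le e^{u/2}$. For $|\lambda|\le1/(16R^2\Omega)$ they give
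\[
\E e^{\lambda Z}\le1+\lambda\mE_h(f)+8R^2\lambda^2\,\E\bigl[UWe^{W/(2\Omega)}\bigr]
\le1+\lambda\mE_h(f)+8R^2\lambda^2\Omega\,\E\bigl[Ue^{W/\Omega}\bigr].
\]
Consider one summand of $U$. Its own time contributes at most $1/(JN_Ts^4)$ to $W$. The other times are independent of each other and of this summand. Each contributes a number in $[0,1]$ to $W/\Omega$, and $e^u\le1+2u$ on that interval. Hence
\[
\E\bigl[Ue^{W/\Omega}\bigr]\le\mE_h(f)\exp\left(\frac{1/(JN_Ts^4)+2\E\,\omega(t)}\Omega\right)\le8\mE_h(f).
\]
Taking $\lambda=\pm\lambda_0$, where $\lambda_0=1/(128R^2\Omega)$, gives $\E e^{\pm\lambda_0(Z-\mE_h(f))}\le e^{\lambda_0\mE_h(f)/2}$. The $K$ tasks are independent, so
\begin{equation}\label{eq:mgf}
\E e^{K\lambda_0\Delta_h(f)}\le2,\qquad \Delta_h(f):=|\widehat\mE_h(f)-\mE_h(f)|-\tfrac12\mE_h(f).
\end{equation}

\paragraph{Discretization.} A scalar network has $O(mD^2)$ trainable coefficients. Put $B=\kappa(1+\|\by\|_\infty)$. All matrix dimensions, head counts, input entries and time-modulated coefficients are at most $3B$. The network has a bounded number of stages, each a matrix product, a sum, a ReLU or a softmax. The last two are $2$-Lipschitz in the maximum norm. Induction over the stages bounds all intermediate entries, and their Lipschitz constants in the parameters, by a fixed power of $B$. Thus
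\[
|f_\theta-f_{\theta'}|\le B^C\|\theta-\theta'\|_\infty
\]
for an absolute $C$. Since $\|\by\|_\infty\le b+\|\eps\|_\infty$, we have $\E B^C\le\kappa^{C'}$ for an absolute $C'$.

Partition the parameter cube into cells of side at most $\kappa^{-C'-3}$. Choose one admissible network from each cell that contains one. This gives a set $\mathcal F'$ with $\log|\mathcal F'|=O(mD^2\log\kappa)$. A network $f$ and its representative $f'$ satisfy
\[
|\psi_f-\psi_{f'}|\le\zeta:=4Rs^{-4}B^C\kappa^{-C'-3},\qquad \E\zeta\le\kappa^{-2}.
\]
Therefore $\sup_{\mathcal F_m}\Delta_h\le\max_{\mathcal F'}\Delta_h+\hat\zeta+\frac32\E\zeta$, where $\hat\zeta$ is the training average of $\zeta$.

Let $u_0=\log(2|\mathcal F'|\kappa^3)/(K\lambda_0)$. By \eqref{eq:mgf}, the inequality $u_+\le e^u$, and $\Omega\le2s^{-4}$,
\[
\E\Bigl(\sup_{\mathcal F_m}\Delta_h-u_0\Bigr)_+\le\frac1{K\lambda_0\kappa^3}+\frac5{2\kappa^2}\le\frac5{\kappa^2}.
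\]
Finally, $\Delta\le\sum_h\sup_{\mathcal F_m}\Delta_h$ and $5D/\kappa^2\le1/n$. For a suitable absolute $C_3$ we have $Du_0\le\Psi_m$.
\end{proof}

\subsection{Approximation Error}\label{app:approx}
Fix $r>0$, and let $\phi_\bv$ be the density of $\mN(\bv,r^2I_D)$. For a probability measure $\nu$, write $p_\nu=\int\phi_\bv\,\rd\nu(\bv)$ and $\mathcal K_\nu=p_\nu^{-1}\int\bv\phi_\bv\,\rd\nu(\bv)$. When $r=\sigma(t)/\alpha(t)$, these are the density and the conditional mean of Section~\ref{sec:setup} in the variable $\by/\alpha(t)$.

\begin{lemma}[Finite prompt error]\label{lem:prompt}
Let $\rho$ be supported on a compact set $\mM$. Let $0<r_0\le r$ and $N=\mN(\mM,r_0/2)$.
\begin{enumerate}
\item[(a)] The empirical measure satisfies
\[
\E\,\KL(p_\rho\|p_{\hat\rho})\le\frac{6N}n+\frac2{nr_0^2}\int_{r_0}^{\max\{r_0,\diam\mM\}}u\,\mN(\mM,u/2)\,\rd u.
\]
\item[(b)] Suppose $n\ge2N$, and let $\check\rho$ use the $N$ centers of an $r_0/2$-cover as anchors. Then, for an absolute $C$,
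\[
\E\,\KL(p_\rho\|p_{\check\rho})\le\frac{14N}n,\qquad
\E\int\|\mathcal K_{\check\rho}-\mathcal K_\rho\|^2p_\rho\le\frac{Cr^2N\log n}n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_k$ be the retained samples, so $k=n$ in (a) and $k=n-N$ in (b). Let $\Sigma$ be the sum of $\phi_\bv$ over the $n$ points of the estimator, including any anchors. Draw an independent $X_0\sim\rho$, and put $Y=X_0+r\eps$.

\paragraph{Adding the query to the prompt.} Given the unordered list $X_0,\dots,X_k$, the point $X_0$ is a uniformly chosen entry. So $Y$ has conditional density $\bar p=(k+1)^{-1}\sum_{i=0}^k\phi_{X_i}$, and $\E\log(\bar p/p_\rho)(Y)=\E\,\KL(\bar p\|p_\rho)\ge0$. Since $(k+1)\bar p\le\Sigma+\phi_{X_0}$, it follows that
\begin{equation}\label{eq:loo}
\E\,\KL(p_\rho\|\Sigma/n)\le\E\log\frac{n\bar p(Y)}{\Sigma(Y)}\le\log\frac n{k+1}+\E\Lambda,\qquad
\Lambda:=\log\Bigl(1+\frac{\phi_{X_0}(Y)}{\Sigma(Y)}\Bigr).
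\end{equation}

\paragraph{Localization.} As in \cite{xu}, we partition $\mM$ into at most $N$ cells of diameter at most $r_0$ and use the Gaussian identity
\[
\E_\eps\frac{\phi_{X_0}(Y)}{\phi_\bv(Y)}=e^{\|X_0-\bv\|^2/r^2}.
\]
Let $M_0$ count the points $X_1,\dots,X_k$ in the cell of $X_0$. Let $\varrho$ be the distance from $X_0$ to the nearest of the $n$ points of the estimator.

If $M_0\ge1$, convexity gives $1/\Sigma\le M_0^{-2}\sum1/\phi_{X_i}$, with the sum over those $M_0$ points. Hence $\E_\eps\Lambda\le e/M_0$. If $M_0=0$, we keep only the nearest point in $\Sigma$. Jensen's inequality then gives $\E_\eps\Lambda\le\log(1+e^{\varrho^2/r_0^2})$. In both cases
\[
\E_\eps\Lambda\le\frac6{M_0+1}+\Bigl(\frac{\varrho^2}{r_0^2}-1\Bigr)_+.
\]
A cell of mass $\pi$ satisfies $\pi\,\E(1+\mathrm{Bin}(k,\pi))^{-1}\le1/(k+1)$. Summing over cells yields
\begin{equation}\label{eq:Lambda}
\E\Lambda\le\frac{6N}k+\frac2{r_0^2}\int_{r_0}^\infty u\,\mathbb P(\varrho>u)\,\rd u.
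\end{equation}

For (a), partition $\mM$ into at most $\mN(\mM,u/2)$ cells of diameter at most $u$, with masses $\pi_j$. Then $\mathbb P(\varrho>u)\le\sum_j\pi_j(1-\pi_j)^n\le\mN(\mM,u/2)/n$. Also $\varrho\le\diam\mM$. With \eqref{eq:loo} and \eqref{eq:Lambda}, this proves (a).

For (b), we have $\varrho\le r_0/2$, so the integral in \eqref{eq:Lambda} vanishes. Since $\log(n/(k+1))\le N/k$ and $k\ge n/2$, the entropy bound follows.

\paragraph{The conditional mean in (b).} Write $G=\mathcal K_{\check\rho}(Y)$. Let $G^+$ be the kernel mean at $Y$ after $X_0$ is added to the $n$ points. Let $\bar G$ and $G^a$ be the kernel means of $X_0,\dots,X_k$ and of the anchors. Let $w_0$ and $w_a$ be the weight of $X_0$ and the total weight of the anchors in $G^+$. Then
\[
G^+-X_0=(1-w_0)(G-X_0),\qquad G^+-\bar G=w_a(G^a-\bar G).
\]
The vector $\bar G$ is the conditional mean of $X_0$ given $Y$ and the unordered list. Both $G^+$ and $\mathcal K_\rho(Y)$ are functions of these data. Therefore
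\[
\E\|\mathcal K_\rho(Y)-X_0\|^2\ge\E\|\bar G-X_0\|^2=\E\|G^+-X_0\|^2-\E\|G^+-\bar G\|^2.
\]
Since $\mathcal K_\rho(Y)=\E[X_0\mid Y,X_1,\dots,X_k]$, we obtain
\begin{align}
\E\|G-\mathcal K_\rho(Y)\|^2&=\E\|G-X_0\|^2-\E\|\mathcal K_\rho(Y)-X_0\|^2\nonumber\\
&\le2\E\bigl[w_0\|G-X_0\|^2\bigr]+2\E\bigl[w_a\|G^a-X_0\|^2\bigr]+2\E\bigl[w_a\|\bar G-X_0\|^2\bigr].\label{eq:three}
\end{align}
Both weights are small on average. Indeed, $w_0\le\Lambda$ gives $\E w_0\le6N/k$. Integrating $w_a\le\sum_j\phi_{\bz_j}/((k+1)\bar p)$ against $\bar p$ gives $\E w_a\le N/k$.

Let $G'$ be any of $G,G^a,\bar G$. It is the kernel mean of at most $n$ points $\bv_i=X_0+r\mathbf a_i$, one of which has $\|\mathbf a_*\|\le1/2$. Its weights satisfy $\pi_i\le\min\{1,\phi_{\bv_i}/\phi_{\bv_*}\}\le(\phi_{\bv_i}/\phi_{\bv_*})^{1/2}$. Using $\|\mathbf a_i-\mathbf a_*\|^2\le\frac32\|\mathbf a_i\|^2+3\|\mathbf a_*\|^2$, we get
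\[
\E_\eps\pi_i\le\exp\Bigl(\frac{\|\mathbf a_i-\mathbf a_*\|^2}8-\frac{\|\mathbf a_i\|^2}4+\frac{\|\mathbf a_*\|^2}4\Bigr)\le2e^{-\|\mathbf a_i\|^2/16}.
\]
By Jensen's inequality, $Z=\|G'-X_0\|^2/(16r^2)$ satisfies $\E e^Z\le2n$. For any random $w\in[0,1]$ we have $wZ\le2w\log n+e^Z/n^2$, and so $\E[wZ]\le2\log n\,\E w+2/n$. Applying this to the three terms of \eqref{eq:three} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $T_\mM$ be the network of Lemma~\ref{lem:real} whose anchors are the centers of a minimal $s/2$-cover. We apply Lemma~\ref{lem:prompt} with $r_0=s$ and $r=\sigma(t)/\alpha(t)\ge s$. Times with $\alpha(t)=0$ contribute no error. Since $\omega(t)r^2\le s^{-2}$, the conditional-mean bound and Lemma~\ref{lem:real} give the first claim of (b).

Under Assumption~\ref{ass:vp}, Lemma~\ref{lem:debruijn} gives, for $\nu=\hat\rho$ or $\check\rho$,
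\[
\E\|S_\nu-S_\rho\|^2\le\frac2{(1-\delta)\beta_0}\E\,\KL(p_{\rho,\delta}\|p_{\nu,\delta})\le\frac4{\beta_0}\E\,\KL(p_{\rho,\delta}\|p_{\nu,\delta}).
\]
Relative entropy is unchanged by the scaling $\by\mapsto\by/\alpha(\delta)$. The entropy bounds of Lemma~\ref{lem:prompt}, with Lemma~\ref{lem:real}, prove the remaining claims.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}
Here $c,C$ denote positive constants depending only on $d,a,\beta_0,\beta_1$, and $s_*$ is decreased as needed. In particular $s\le1/2$, so $n\ge8$.

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
We use Assouad's method \cite{tsybakov}. Put $r=s/\alpha(\delta)\in[s,2s]$.

\paragraph{Separated components.} Choose $\Gamma\ge4$, depending only on $d$ and $a$, such that
\[
\sum_{k\ge1}a^2(2k+3)^de^{-k^2\Gamma^2/32}\le\frac14,
\]
and assume $\Gamma r\le1$. A maximal subset of $\mM$ with pairwise distances greater than $\Gamma r$ has at least $a^{-1}(\Gamma r)^{-d}$ points. Keep an even number of them, $\bz_1,\dots,\bz_{2N}$, with $N\ge(4a)^{-1}(\Gamma r)^{-d}$. Comparing the masses of disjoint balls of radius $\Gamma r/2$ shows that at most $a^2(2k+3)^d$ of them lie within $(k+1)\Gamma r$ of a given one.

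Let $\nu_i$ be $\bar\rho$ conditioned on $B(\bz_i,r)$, and let $\bx$ lie in this ball. For $\bx+r\eps$ to be at least as close to $\bz_j$ as to $\bz_i$, the component of $\eps$ along $\bz_j-\bz_i$ must be at least $\|\bz_j-\bz_i\|/(2r)-1\ge\|\bz_j-\bz_i\|/(4r)$. By a union bound and the choice of $\Gamma$, the density $p_{\nu_i}$ gives mass at least $3/4$ to the open Voronoi cell of $\bz_i$. For real numbers $c_i$, testing against the function equal to $\operatorname{sign}c_i$ on cell $i$ yields
\begin{equation}\label{eq:l1}
\Bigl\|\sum_ic_ip_{\nu_i}\Bigr\|_{L^1}\ge\frac12\sum_i|c_i|.
\end{equation}

\paragraph{The meta-distribution.} Let $\gamma^2=\frac18\min\{1,N/n\}$. For $\theta$ uniform on $\{-1,1\}^N$, take
\[
\rho_\theta=\frac12\bar\rho+\frac1{4N}\sum_{j=1}^N\bigl[(1+\gamma\theta_j)\nu_{2j-1}+(1-\gamma\theta_j)\nu_{2j}\bigr].
\]
Its $\bar\rho$-density lies between $1/2$ and $1/2+2a^2\Gamma^d$. If two sign vectors differ in one coordinate, the $\chi^2$-divergence of their mixture weights is at most $4\gamma^2/N$. By data processing and Pinsker's inequality, their prompt laws are within total variation distance $\sqrt{2n\gamma^2/N}\le1/2$. Hence $\tilde\theta=\E[\theta\mid\text{prompt}]$ satisfies $\E|\theta_j-\tilde\theta_j|\ge1/2$ for every $j$.

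The posterior mean of the task is $\tilde\rho=\rho_{\tilde\theta}$. By \eqref{eq:l1}, $\E\|p_{\rho,\delta}-p_{\tilde\rho,\delta}\|_{L^1}\ge\gamma/8$. Pinsker's and Jensen's inequalities, together with $ns^d\ge1$, give
\[
\E\,\KL(p_{\rho,\delta}\|p_{\tilde\rho,\delta})\ge\frac{\gamma^2}{128}\ge\frac c{ns^d}.
\]

\paragraph{From entropy to scores.} Given the prompt, the clean query has law $\tilde\rho$. So $S_{\tilde\rho}$ minimizes $\mL_n$ among all measurable operators. Lemma~\ref{lem:debruijn} gives, for every $T$,
\[
\mE(T)\ge\frac2{\beta_1}\Bigl[\E\,\KL(p_{\rho,\delta}\|p_{\tilde\rho,\delta})-\E\,\KL(p_{\rho,1}\|p_{\tilde\rho,1})\Bigr].
\]
The posterior mean density $p_{\tilde\rho,1}$ minimizes $\E\,\KL(p_{\rho,1}\|\cdot)$ among densities computed from the prompt. Apply Lemma~\ref{lem:prompt}(b) at $t=1$ with $r_0=\sigma(1)$. This is allowed because $\mN(\mM,\sigma(1)/2)\le\mN(\mM,s/2)\le n/2$. Assumption~\ref{ass:reg} also gives $\mN(\mM,\sigma(1)/2)\le a(4/\sigma(1))^d\le C$. The subtracted term is therefore at most $C/n$, which is absorbed for $s\le s_*$.
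\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
We first use tasks that are point masses, so that $\bx=\bx^{(1)}=G_\rho$.

\paragraph{The minimizer.} Fix an address $z$ as in Lemma~\ref{lem:mem}, and call $\{\lfloor z\rfloor=j\}$ cell $j$. Suppose all training addresses are regular. Set $\chi_j=1$ exactly when $j\le V-2$ and cell $j$ contains no training example, and use the network of Lemma~\ref{lem:mem}. If some training address is irregular, use instead the network with $\gamma_0=\gamma_1=0$ and all bits zero, which returns $\bx^{(1)}$. The training loss is zero in both cases, so this rule is a measurable empirical minimizer.

The average of $\|\iota R(1,\dots,1)-\bx\|^2$ over the two signs is at least $DR^2\ge D$. Thus one fixed sign gives
\begin{equation}\label{eq:cells}
\E_\fS\mE(\widehat T)\ge D\sum_{j=0}^{V-2}\mathbb P(\mathcal A_j)\,\E\bigl[\omega(t)\mathbf 1\{z\text{ is regular and in cell }j\}\bigr].
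\end{equation}
Here $\mathcal A_j$ is the event that all training addresses are regular and none lies in cell $j$.

Under Assumption~\ref{ass:vp}, $\beta_0e^{-\beta_1}t\le\sigma(t)^2\le\beta_1t$. Hence $cs^2\le\delta\le Cs^2$, we have $\omega\ge cs^{-4}$ on $[\delta,2\delta]$, and $\E\,\omega(t)\ge cs^{-2}$.

\paragraph{Missed tasks.} Suppose $K_\delta=K$. By Assumption~\ref{ass:reg}, some coordinate takes on $\mM$ every value in an interval $[x_-,x_-+1/(a\sqrt D)]$. Let $\xi$ be this coordinate of $\bx^{(1)}$, and put $\gamma_1=a\sqrt DV$ and $\gamma_0=-\gamma_1x_-$. Both have magnitude at most $\kappa$ when $s\le1/a$. For $0\le j<V$, choose $\bz_j\in\mM$ at which $\gamma_0+\gamma_1\xi=j+\frac12$. Its address is regular and lies in cell $j$.

Let $\mu$ give probability $\pi=\min\{1/V,1/(2K)\}$ to the point mass at each $\bz_j$ with $j\le V-2$, and the remaining probability to the point mass at $\bz_{V-1}$. Then $\mathbb P(\mathcal A_j)\ge1-K\pi\ge1/2$, and \eqref{eq:cells} gives
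\[
\E_\fS\mE(\widehat T)\ge\tfrac12D(V-1)\pi\,\E\,\omega(t)\ge\frac{cD}{s^2}\min\Bigl\{1,\frac VK\Bigr\}\ge c\Phi.
\]

\paragraph{Missed times.} Suppose $K_\delta=KJN_Ts^2$. If $KJN_T>\kappa^{3/2}$, then $\Phi/768\le DV/(\kappa^{3/2}s^4)\le1/n$, and there is nothing to prove. Otherwise let $\mu$ consist of a single task.

We have $c_1\le-\alpha'(t)\le c_2$, where $c_1=\beta_0e^{-\beta_1/2}/2$ and $c_2=\beta_1/2$. Use the address
\[
z=\min\{\gamma(\alpha(\delta)-\alpha(t)),V-1\},\qquad\gamma=\frac8{c_1}\max\Bigl\{KJN_T,\frac V\delta\Bigr\}.
\]
It is admissible, because $\gamma\le C\kappa^{3/2}\le\kappa^2/2$ for $s\le s_*$. The cells $j\le V-2$ correspond to time intervals inside $[\delta,2\delta]$. The density of $t$ lies in $[1,2]$, so each of these cells has probability at most $2/(c_1\gamma)\le1/(4KJN_T)$. The irregular addresses have total length at most $1$, so their probability obeys the same bound. Thus $\mathbb P(\mathcal A_j)\ge1/2$. The regular part of each cell has probability at least $1/(2c_2\gamma)$. By \eqref{eq:cells},
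\[
\E_\fS\mE(\widehat T)\ge\frac{cDV}{s^4\gamma}\ge\frac{cD}{s^2}\min\Bigl\{1,\frac V{KJN_Ts^2}\Bigr\}\ge c\Phi.
\]

\paragraph{Quasi-uniform tasks.} Suppose at least $D/2$ coordinates are constant on $\mM$. On those coordinates, $\bx$, $\bx^{(1)}$ and $G_\rho$ agree for every task. The empirical loss is minimized separately in each coordinate. We may therefore use the rule above on the constant coordinates and any measurable minimizer on the others. Then \eqref{eq:cells} holds for arbitrary tasks, with $D/2$ in place of $D$.

For missed times, take the single task to be $\bar\rho$. For missed tasks, replace the point mass at $\bz_j$ by $(1-\zeta)\bar\rho(\cdot\mid B(\bz_j,\zeta))+\zeta\bar\rho$. As $\zeta\to0$, a prompt from this task has a regular address in cell $j$ with probability tending to one. There are finitely many training prompts, so each summand of \eqref{eq:cells} converges to its previous value. A sufficiently small $\zeta>0$ gives the same bound with a smaller $c$.
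\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:general} and~\ref{thm:safe}}
Lemma~\ref{lem:stat} and \eqref{eq:decomp} show that every empirical minimizer over $\mT_m$ satisfies
\begin{equation}\label{eq:oracle}
\E_\fS\mE(\widehat T)\le3\inf_{T\in\mT_m}\mE(T)+4\Psi_m+\frac4n.
\end{equation}
The output bound also gives, for every $T\in\mT_m$,
\begin{equation}\label{eq:trivial}
\mE(T)\le4DR^2\,\E\,\omega(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses give $\mN(\mM,s/2)\le2^dAs^{-d}\le n/2$. They also give $s^{-1}\le n$, so $\log\kappa\le C\log(nD)$, with $C$ depending only on $R$ and $C_0$. Insert Proposition~\ref{prop:approx}(b) and \eqref{eq:omega} into \eqref{eq:oracle}. This proves (i) when $K_\delta\ge nD^2\log(nD)$. Otherwise (i) follows from \eqref{eq:trivial} and \eqref{eq:omega}.

For (ii), note that the training set is independent of the test task, so Proposition~\ref{prop:minimax} applies to any empirical minimizer. Let $\mathfrak R$ be the larger of the generalization errors in the examples of Propositions~\ref{prop:minimax} and~\ref{prop:erm}. Then $\mathfrak R\ge c/(ns^d)\ge c/n$ and $\mathfrak R+1/n\ge c\Phi$. These two inequalities give (ii).
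\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Repeat the proof of Theorem~\ref{thm:main}(i), using the first bound of Proposition~\ref{prop:approx}(b). In place of \eqref{eq:omega}, use $\E\,\omega(t)\le s^{-4}$ and $\Omega\le2s^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Apply Proposition~\ref{prop:approx}(a) to each task with $\mM=\mM_\rho$. Its integral is at most $2^dAs^{2-d}/(d-2)$. Hence $\mE(T_{\rm ker})\le CA/(ns^d)$, and \eqref{eq:oracle} gives the bound for $\widehat T$.

If $\widetilde T\ne T_{\rm ker}$, then $\mL_\fS(\widetilde T)-\mL_\fS(T_{\rm ker})<-2\Psi_m$. By \eqref{eq:decomp}, we therefore always have
\[
\mE(\widetilde T)\le3\mE(T_{\rm ker})+4(\Delta-\Psi_m)_+.
\]
Moreover, $\mL_\fS(\widetilde T)\le\mL_\fS(T)+2\Psi_m$ for every $T\in\mT_m$. A second use of \eqref{eq:decomp} gives
\[
\mE(\widetilde T)\le3\mE(T)+8\Psi_m+4(\Delta-\Psi_m)_+.
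\]
Taking expectations and applying Lemma~\ref{lem:stat} proves both bounds for $\widetilde T$.
\end{proof}

\section{Auxiliary Lemma}
The following identity is well known; see \cite{verdu}. We include its short proof.

\begin{lemma}[Relative de Bruijn identity]\label{lem:debruijn}
Under Assumption~\ref{ass:vp}, any two compactly supported probability measures $\rho,\nu$ satisfy
\[
\KL(p_{\rho,\delta}\|p_{\nu,\delta})-\KL(p_{\rho,1}\|p_{\nu,1})
=\int_\delta^1\frac{\beta(t)}2\int\|S_\rho(\by,t)-S_\nu(\by,t)\|^2p_{\rho,t}(\by)\,\rd\by\,\rd t.
\]
\end{lemma}
\begin{proof}
Write $p=p_{\rho,t}$ and $q=p_{\nu,t}$. The Fokker--Planck equation reads $\partial_tp=\frac\beta2\operatorname{div}(p(\by+S_\rho))$, and likewise for $q$. Integration by parts gives
\[
\frac{\rd}{\rd t}\KL(p\|q)=\int\partial_tp\,\log\frac pq-\int\frac pq\,\partial_tq
=-\frac\beta2\int p\,\bigl\langle(\by+S_\rho)-(\by+S_\nu),\,S_\rho-S_\nu\bigr\rangle.
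\]
Uniformly for $t\in[\delta,1]$, the density $p$ has Gaussian tails, while $\log p$, $\log q$ and their derivatives grow polynomially in $\by$. This justifies the differentiation and the integration by parts. Integrating in $t$ proves the claim.
\end{proof}

\end{document}
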